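# THE BEST RATE OF CONVERGENCE OF FINITE DIFFERENCES WITH NONANTICIPATIVE COMMON RANDOM NUMBERS FOR GENERIC SMOOTH MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the forward *finite-difference* (FD) estimate of a steady-state derivative from $N$ transitions of a Markov chain. The chain has a smooth positive transition density on a compact convex subset of $R^d$, and the cost is smooth. We minimize the root mean square error over small increments and over all nonanticipative ways of using *common random numbers* (CRN). Under four nondegeneracy conditions, which hold for a residual set of models, the minimum is $N^{-1/(4-\kappa)+o(1)}$. Here $\kappa$ is the supremum of those $p\in[1,2]$ for which the transition kernel contracts the $p$-Wasserstein distance of some metric that is bi-Lipschitz equivalent to the Euclidean one. Under the same conditions, the rate $N^{-1/2}$ is attainable if and only if such a contraction exists for $p=2$. Every exponent from $1/3$ to $1/2$ is the best one for some model.

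**Key words.** Markov chain, simulation, derivative estimation, common random numbers, co-adapted coupling, Wasserstein contraction

**AMS subject classifications.** 60J05, 65C05, 49Q22

## 1. Introduction.

Let $J(\theta)$ be the steady-state mean cost of a Markov chain with parameter $\theta$. The simplest way to estimate $J'(\theta)$ is to simulate $N$ transitions at $\theta$ and at $\theta+\delta$ and to divide the difference of the average costs by $\delta$. The accuracy depends on how the two runs share their random numbers. There are many ways to share them. When one way works poorly, we would like to know whether the implementation or the chain itself is at fault.

Independent runs give the rate $N^{-1/4}$ (Zazanis and Suri (1993)). For finite chains, Dai (1997) proved that CRN gives $N^{-1/3}$ when the coupled paths coalesce, and that no implementation in his class does better for all costs. He also exhibited two implementations of one transition matrix with different rates. His lower bound uses the fact that distinct states are a fixed distance apart. On a continuous state space the paths can be close without being equal, and CRN can reach the canonical rate $N^{-1/2}$ (Glasserman and Yao (1992); L'Ecuyer and Perron (1994)).

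Over an infinite horizon, results of the latter kind rest on stability assumptions, typically some form of contraction. Flynn (2016) justified pathwise derivatives for random maps that contract a weighted metric. Assaraf, Jourdain, Lelièvre, and Roux (2018) gave sufficient conditions for the pathwise derivative of a diffusion to stay bounded in mean square. The closest work to ours is that of Darshan, Eberle, and Stoltz (2024) on diffusions and their discretizations. They bounded the asymptotic variance of the FD estimate by $O(1)$ under synchronous coupling when the drift is contractive everywhere, and by $O(1/\delta)$ under sticky coupling when it is contractive only at infinity. These bounds correspond to the rates $N^{-1/2}$ and $N^{-1/3}$. Optimality results for CRN, such as those of Glasserman and Yao (1992) and Sixta and Rosenthal (2026), assume monotonicity. To our knowledge, the following questions have remained open.

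1. What is the best rate over all implementations of CRN?
2. Is contraction necessary for the canonical rate?
3. Are $N^{-1/3}$ and $N^{-1/2}$ the only best rates?

We answer them for smooth costs and smooth positive transition densities on a compact convex set of any dimension. We allow every nonanticipative implementation, including those tailored to the cost and the horizon. The lower bounds require four nondegeneracy conditions, which we prove to be generic.

In this setting the best rate is $N^{-1/(4-\kappa)+o(1)}$, where $\kappa\in[1,2]$ is the contraction exponent defined in section 2. It depends only on the transition kernel at $\theta$. The answer to question 2 is yes, provided the metric may be chosen freely. The answer to question 3 is no: every intermediate exponent occurs, even for analytic densities on an interval.

The upper bound is a standard perturbation argument for Wasserstein contractions (Ollivier (2009); Rudolf and Schweizer (2018)). Our contribution is the converse: from an efficient scheme, about which no regularity is assumed, we deduce a contracting metric. We use the tangent norm of optimal transport (Benamou and Brenier (2000); Ambrosio, Gigli, and Savaré (2008)), which Jankowiak and Obermeyer (2018) connected with pathwise derivatives. Related criteria for Wasserstein contraction of diffusions appear in Monmarché (2026) and Wu (2026). For a *fixed* random map, it is an old idea that a critical moment governs the separation of nearby paths (Kesten (1973); Pikovsky and Grassberger (1991)).

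Section 2 gives the setting, and section 3 the attainable rates. Section 4 studies how slowly a small displacement can be made to grow. Section 5 contains the lower bound and the main result, Theorem 5.1. Section 6 treats particular schemes and examples. Genericity is proved in the appendix.

## 2. Preliminaries.

We use the following notation.

- $S\subset R^d$ is a compact convex set with nonempty interior.
- $\Theta$ is a compact interval, and $\theta$ is a fixed interior point.
- $k(x,y,t)$ is a smooth positive function on $S\times S\times\Theta$ with $\int_S k(x,y,t)\,dy=1$.
- $f(x,t)=f_t(x)$ is a smooth cost on $S\times\Theta$.
- $P_t(x,dy)=k(x,y,t)\,dy$, $P=P_\theta$, and $\dot P=\partial_tP_t|_{t=\theta}$.

Smooth means the restriction of a $C^\infty$ function. We call $(k,f)$ a *model*. Positive constants $c,C$ may change from line to line. They never depend on the scheme, the increment, or the horizon.

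Doeblin's condition holds uniformly in $t$. Let $\pi_t$ be the stationary distribution and $J(t)=\pi_tf_t$. The operators $P_t$ and their eigenprojections $\Pi_t$ for the simple isolated eigenvalue 1 depend smoothly on $t$ as operators on $C(S)$, and $P_t$ is smoothing in $x$. Differentiating $(P_t-\Pi_t)^if_t$ by the product rule gives a $\beta<1$ with

$$\|P_t^if_t-J(t)\|_{C^1(S\times\Theta)}\le C\beta^i. \tag{1}$$

Put $g_{j,t}=\sum_{i=0}^j(P_t^if_t-J(t))$ and $g_t=\lim_j g_{j,t}$. Then $g$ and $J$ are smooth, and $g_t-P_tg_t=f_t-J(t)$.

### 2.1. Schemes and contraction.

A *scheme* with increment $\delta$ is a process $(X_n,Y_n)$, adapted to some filtration $(\mathcal G_n)$, such that $X_0=Y_0=x_0$ is fixed and

$$\mathrm{Prob}\{X_{n+1}\in\cdot\mid\mathcal G_n\}=P(X_n,\cdot),\qquad \mathrm{Prob}\{Y_{n+1}\in\cdot\mid\mathcal G_n\}=P_{\theta+\delta}(Y_n,\cdot).$$

This is our meaning of nonanticipative. Such couplings are also called co-adapted. The definition covers CRN in the sense of Dai (1997), and it lets the joint law of each transition depend on the whole past. Throughout,

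$$v_n=Y_n-X_n,\qquad e_n=E|v_n|^2 .$$

The FD estimate and its best root mean square error are

$$h(N,\delta)=\frac1{N\delta}\sum_{n=1}^N\big(f(Y_n,\theta+\delta)-f(X_n,\theta)\big),\qquad R(N)=\inf\big(E[(h(N,\delta)-J'(\theta))^2]\big)^{1/2}.$$

The infimum is over all $\delta\in(0,\delta_0]$ and all schemes, where $\delta_0>0$ is fixed and small.

For a metric $\rho$ on $S$, let $W_{p,\rho}(\mu,\mu')$ be the minimum of $(E\rho(X,Y)^p)^{1/p}$ over couplings of $\mu$ and $\mu'$. We call $P$ *$p$-contractive* if there are a metric with $c|x-y|\le\rho(x,y)\le C|x-y|$ and a $\lambda<1$ such that

$$W_{p,\rho}(P(x,\cdot),P(y,\cdot))\le\lambda\rho(x,y)\qquad\forall\,x,y\in S. \tag{2}$$

Theorem 3.1 shows that this always holds for $p=1$. The *contraction exponent* is

$$\kappa=\sup\{p\in[1,2]: P\text{ is }p\text{-contractive}\}.$$

### 2.2. Nondegeneracy.

Let $\nu_i(x,t)$ be the $i$th central moment of $g_t$ under $P_t(x,\cdot)$. A model is *nondegenerate* if the following hold.

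**(A1)** If $\psi\in H^1(S)$ and $P\psi$ is not constant, then there are smooth $\chi_1,\dots,\chi_d:R\to R$ with bounded first derivatives such that the vectors $\nabla P(\chi_i\circ\psi)(x)$ are linearly independent at some $x$.

**(A2)** For each open ball $O\subset S$, each $x\in S$, and each $v\ne0$, there is a $y\in O$ with $v\cdot\nabla_xk(x,y,\theta)\neq0$.

**(A3)** There is no $u\in\bigcup_{p>1}L^p(S;R^d)$ such that, for all smooth $\psi$,

$$P(u\cdot\nabla\psi)=u\cdot\nabla P\psi+\dot P\psi\quad\text{a.e.} \tag{3}$$

**(A4)** $J''(\theta)\ne0$, and for some $s$ and some closed interval $I$ with $\theta$ in its interior, the map $(\nu_2,\dots,\nu_s)$ is bi-Lipschitz on $S\times I$.

For a nondegenerate model, $\delta_0$ may be any number such that $[\theta,\theta+\delta_0]\subset I$ and $J''$ has no zero on $[\theta,\theta+\delta_0]$.

Condition (A1) excludes autonomous components of lower dimension, and it is automatic when $d=1$. Condition (A2) says that the transition law responds to every displacement of the state. Condition (A3) says that changing $\theta$ is not, to first order, merely the change of coordinates $x\mapsto x+\delta u(x)$. Condition (A4) says that the cost detects a separation of the two runs. Some such conditions are needed: if $k$ does not depend on $t$, then $Y_n=X_n$ gives the rate $N^{-1/2}$ whatever $\kappa$ is.

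**PROPOSITION 2.1.** *The nondegenerate models contain a dense $G_\delta$ subset of the space of models with the $C^\infty$ topology.*

The proof is in the appendix.

### 2.3. Two estimates.

The first lemma reduces the problem to the study of $e_n$. It uses the martingale decomposition of Dai (1997, Lemma 3.1).

**LEMMA 2.1.** *For every model and every scheme,*

$$|Eh-J'(\theta)|\le C(\delta+N^{-1}),\qquad Var[h]\le\frac{C}{N^2\delta^2}\sum_{n\le N}(e_n+\delta^2). \tag{4}$$

*Under* (A4), *for all sufficiently large $N$ we also have*

$$|Eh-J'(\theta)|\ge c\delta-CN^{-1},\qquad Var[h]\ge\frac{c}{N^2\delta^2}\sum_{n<N/2}(e_n+\delta^2). \tag{5}$$

*Proof.* By (1), $Eh=(J(\theta+\delta)-J(\theta))/\delta+O(1/N)$ uniformly in $\delta$. Taylor's formula gives both bounds on the bias.

Let $B_n=g_{N-n,\theta}(X_n)-Pg_{N-n,\theta}(X_{n-1})$, and define $B_n'$ in the same way from $Y$ and $\theta+\delta$. Both are martingale differences for $(\mathcal G_n)$. Telescoping gives $N\delta(h-Eh)=\sum_n(B_n'-B_n)$, so

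$$N^2\delta^2\,Var[h]=\sum_{n=1}^NE(B_n'-B_n)^2 .$$

By (1), $|B_n'-B_n|\le C(|v_n|+|v_{n-1}|+\delta)$. This proves (4).

Let $\nu_i^{(j)}(x,t)$ be the central moments of $g_{j,t}$ under $P_t(x,\cdot)$. By (1) they converge to $\nu_i$ in $C^1$. Since $S\times I$ is convex, the bi-Lipschitz bound in (A4) holds for them uniformly in $j\ge j_0$, for some $j_0$. If $j=N-n\ge j_0$, then

$$c(|v_{n-1}|+\delta)\le\max_{2\le i\le s}\big|E[(B_n')^i-B_n^i\mid\mathcal G_{n-1}]\big|\le C\,E[\,|B_n'-B_n|\mid\mathcal G_{n-1}],$$

because $B_n$ and $B_n'$ are uniformly bounded. Squaring, taking expectations, and summing proves (5). □

A *norm field* is a continuous function $F(x,v)$ on $S\times R^d$ that is a norm in $v$ for each $x$. Its pointwise dual is denoted by $F^*$. Let $\rho_F(x,y)$ be the infimum of $\int F(\gamma,\gamma')$ over absolutely continuous paths from $x$ to $y$ in $S$. Since $S$ is compact and convex, $\rho_F$ is bi-Lipschitz equivalent to the Euclidean metric.

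We call a vector field $j$ a *flux* for a function $b$ if $\int\psi b=\int\nabla\psi\cdot j$ for all smooth $\psi$. By the Poincaré inequality and the Riesz theorem, every $b\in L^2(S)$ with integral zero has a flux with

$$\|j\|_{L^2}\le C\|b\|_{L^2}. \tag{6}$$

**LEMMA 2.2.** *Let $1<p\le2$, let $k_0,k_1$ be continuous positive probability densities on $S$, and let $j\in L^p$ be a flux for $k_1-k_0$. For every norm field $F$,*

$$W_{p,\rho_F}(k_0,k_1)^p\le\int_SF(y,j(y))^p\min\{k_0(y),k_1(y)\}^{1-p}\,dy .$$

*Proof.* The densities $k_\tau=(1-\tau)k_0+\tau k_1$ and velocities $w_\tau=j/k_\tau$ solve the continuity equation on $R^d$ in the weak sense, and $\iint|w_\tau|^pk_\tau<\infty$. For such a solution, the superposition principle (Ambrosio, Gigli, and Savaré (2008, Theorem 8.2.1)) provides a random absolutely continuous path with $\gamma(\tau)\sim k_\tau$ and $\gamma'(\tau)=w_\tau(\gamma(\tau))$ a.e. The path stays in the closed set $S$. Hence

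$$E\rho_F(\gamma(0),\gamma(1))^p\le E\int_0^1F(\gamma,\gamma')^p\,d\tau=\int_0^1\!\!\int_SF(y,j)^pk_\tau^{1-p}\,dy\,d\tau.\qquad\square$$

## 3. FD estimates for contractive chains.

**THEOREM 3.1.** *For every model, $P$ is $1$-contractive. If $P$ is $p$-contractive for some $p\in[1,2]$, then $R(N)=O(N^{-1/(4-p)})$. This rate is attained with $\delta=N^{-1/(4-p)}$ by coupling each transition optimally for $W_{p,\rho}$.*

*Proof.* The total variation distance between $P(x,\cdot)$ and $P(y,\cdot)$ is at most $\min\{C_0|x-y|,\lambda\}$ for some $C_0>0$ and $\lambda\in(0,1)$. Take $\rho(x,y)=\min\{|x-y|,\lambda/C_0\}$. A maximal coupling then gives (2) with $p=1$.

Now assume (2). By Lemma 2.2 and (6), the Euclidean $W_2$ distance between $P(y,\cdot)$ and $P_{\theta+\delta}(y,\cdot)$ is at most $C\delta$. Therefore

$$W_{p,\rho}(P(x,\cdot),P_{\theta+\delta}(y,\cdot))\le\lambda\rho(x,y)+C\delta .$$

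Optimal couplings can be chosen measurably in $(x,y)$ (Villani (2009, Corollary 5.22)). For the resulting scheme, Minkowski's inequality gives

$$\|\rho(X_{n+1},Y_{n+1})\|_p\le\lambda\|\rho(X_n,Y_n)\|_p+C\delta.$$

Since $S$ is bounded, $e_n\le CE|v_n|^p\le C\delta^p$. By (4), the mean square error is at most $C(\delta^2+N^{-2}+\delta^{p-2}/N)$. Substituting the stated $\delta$ completes the proof. □

## 4. The growth of small displacements.

In this section we assume (A1) and (A2). Let $1<p\le2$ and $q=p/(p-1)$, and write $\|\cdot\|_{p,x}$ for the norm of $L^p(P(x,\cdot))$.

Suppose the current state is displaced infinitesimally from $x$ in the direction $v$. A displacement $w(y)$ of the next state $y$ produces the correct law if

$$\int\nabla\psi(y)\cdot w(y)\,P(x,dy)=v\cdot\nabla P\psi(x)\quad\text{for all smooth }\psi. \tag{7}$$

For a norm field $F$, define

$$T_pF(x,v)=\min\{\|F(\cdot,w)\|_{p,x}: w\text{ satisfies (7)}\}=\sup_\psi\frac{v\cdot\nabla P\psi(x)}{\|F^*(\cdot,\nabla\psi)\|_{q,x}}, \tag{8}$$

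where $\psi$ ranges over nonconstant smooth functions.

To justify (8), note that the right side of (7) is a linear functional of $\nabla\psi$, bounded in $L^q$ by the Poincaré inequality. Hölder's inequality bounds the supremum by $\|F(\cdot,w)\|_{p,x}$ for every $w$ satisfying (7). The Hahn–Banach theorem supplies a $w$ for which equality holds.

The function $T_pF$ is again a norm field. It is positive for $v\ne0$ by (A2). It is continuous because, among $\psi$ with denominator one, the functions $\nabla P\psi$ are uniformly bounded and uniformly Lipschitz, while $k(x',\cdot,\theta)/k(x,\cdot,\theta)=1+O(|x'-x|)$. Clearly $F\le cF'$ implies $T_pF\le cT_pF'$.

Set $F_0(x,v)=|v|$ and $F_n=T_p^nF_0$. Let $l_n$ and $L_n$ be the minimum and maximum of $F_n(x,v)$ over $x\in S$ and $|v|=1$. Then $L_{n+m}\le L_nL_m$ and $l_{n+m}\ge l_nl_m$. Hence

$$r(p)=\lim_nL_n^{1/n}\quad\text{exists, and}\quad 0<l_n\le r(p)^n\le L_n. \tag{9}$$

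The number $r(p)$ describes the direction in which growth is hardest to prevent. We first show that every direction grows at this rate.

**LEMMA 4.1.** *There is a $c_0>0$ such that $\{n: l_n\ge c_0L_n\}$ has positive lower density.*

*Proof.*

*Step 1. For each $\varepsilon>0$ there is a $c>0$ such that $T_p^2F\ge cF_0$ whenever $F\le F_0$ and $\max_{x,|v|=1}T_pF\ge\varepsilon$.*

Otherwise there are such norm fields $F^{(j)}$ with $\min_{x,|v|=1}T_p^2F^{(j)}\to0$. By (8) and the two-sided bounds on $k$, there are smooth $\psi_j$ with integral zero such that

$$\sup_x\|F^{(j)*}(\cdot,\nabla\psi_j)\|_{q,x}\le C,\qquad\sup_x|\nabla P\psi_j(x)|\ge\varepsilon/2 .$$

Since $F^{(j)*}\ge F_0$ and $q\ge2$, the $\psi_j$ are bounded in $H^1$. By Rellich's theorem we may assume that $\psi_j\to\psi$ in $L^2$, with $\psi\in H^1$. Then $\nabla P\psi_j\to\nabla P\psi$ uniformly, so $P\psi$ is not constant.

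Take $\chi_1,\dots,\chi_d$ from (A1). The functions $\nabla P(\chi_i\circ\psi_j)$ also converge uniformly. So there is a ball $O\subset S$ such that, for large $j$,

$$\max_i|v\cdot\nabla P(\chi_i\circ\psi_j)(x)|\ge c|v|\qquad\forall\,x\in O,\ v\in R^d.$$

By the chain rule, the test functions $\chi_i\circ\psi_j$ have bounded denominators in (8) for $F^{(j)}$. Thus $T_pF^{(j)}\ge cF_0$ on $O$, that is, $(T_pF^{(j)})^*\le CF_0$ on $O$.

By (A2) and compactness, there are finitely many $\varphi\in C_c^\infty(O)$ with $\max_\varphi|v\cdot\nabla P\varphi(x)|\ge c|v|$ for all $x\in S$ and all $v$. Using these in (8) gives $T_p^2F^{(j)}\ge cF_0$ for large $j$, a contradiction.

*Step 2. Counting.*

Write $r=r(p)$, and call $n$ good if $L_{n+1}\ge(r/2)L_n$. If exactly $m$ of the indices $0,\dots,n-1$ are good, then

$$r^n\le L_n\le L_1^m(r/2)^{n-m}.$$

Hence $m\ge n\log2/\log(2L_1/r)$. For good $n$, Step 1 applied to $F_n/L_n$ gives $l_{n+2}\ge cL_n\ge cL_{n+2}/L_2$. □

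The next lemma rules out an interval of exponents $p$ on which displacements neither grow nor decay.

**LEMMA 4.2.** *The function $r$ is strictly increasing on $(1,2]$.*

*Proof.* Let $1<p'<p$, and let $q'>q$ be the conjugate of $p'$. By (8), $T_{p'}F\le T_pF$ for every $F$. We show that there is a $c>0$ such that

$$T_pF\ge(1+c)T_{p'}F\quad\text{whenever }c_0F_0\le F\le F_0. \tag{10}$$

By Lemma 4.1, this applies to $F_n/L_n$ for a set of $n$ of positive lower density. By induction, $T_{p'}^nF_0\le(1+c)^{-m_n}F_n$, where $m_n$ counts such indices below $n$. Hence (10) implies $r(p')<r(p)$.

Fix $x$ and a unit vector $v$. Put $\mu=P(x,\cdot)$ and $\alpha(\psi)=v\cdot\nabla P\psi(x)$. We have $T_{p'}F(x,v)\ge c_0T_{p'}F_0(x,v)\ge2c_1$ for a constant $c_1>0$. The supremum defining $T_{p'}F(x,v)$ may therefore be taken over polynomials $\psi$ with

$$\alpha(\psi)\ge c_1,\qquad\|G\|_{q',x}=1,\qquad\text{where }G=F^*(\cdot,\nabla\psi).$$

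It suffices to prove $T_pF(x,v)\ge(1+c)\alpha(\psi)$ for these $\psi$.

A nonconstant polynomial has level sets of measure zero. So for a small $\tau>0$ we can choose $a$ such that $A=\{\psi>a\}$ has $\mu(A)=\tau$. Put $b=\int_AG\,d\mu\le1$. The function $(\psi-a)^+$ vanishes on at least half of $S$. The Sobolev–Poincaré and Hölder inequalities therefore give

$$|\alpha((\psi-a)^+)|\le C\int(\psi-a)^+\,dy\le C\tau^{1/d}\int_A|\nabla\psi|\,dy\le C\tau^{1/d}b .$$

Let $\eta=2^{-q}/q$. Fix $\tau$, independently of $F$, $x$, $v$, and $\psi$, so that the last bound is at most $c_1\eta b$. Then

$$\alpha(\min\{\psi,a\})\ge(1-\eta b)\,\alpha(\psi). \tag{11}$$

*Case 1: $b>\tau/2$.* By Jensen's inequality, $\int_AG^q\,d\mu\ge\tau(b/\tau)^q\ge2^{1-q}b$. Since $\|G\|_{q,x}\le1$,

$$\|F^*(\cdot,\nabla\min\{\psi,a\})\|_{q,x}\le(1-2^{1-q}b)^{1/q}\le1-2\eta b .$$

Lipschitz test functions may be used in (8), because smooth functions are dense in $W^{1,q}(S)$. With (11) we obtain

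$$T_pF(x,v)\ge\frac{1-\eta b}{1-2\eta b}\,\alpha(\psi)\ge(1+\eta\tau/2)\,\alpha(\psi).$$

*Case 2: $b\le\tau/2$.* Markov's inequality on $A$ gives $\mu\{G\le3/4\}\ge\tau/3$. Put $\sigma=q'/q>1$ and $\phi(z)=z^\sigma-1-\sigma(z-1)$. This function is nonnegative on $[0,\infty)$ and decreasing on $[0,1]$. Hence

$$\sigma\,(1-\|G\|_{q,x}^q)=\int\phi(G^q)\,d\mu\ge\frac\tau3\,\phi((3/4)^q)>0 .$$

So $\|G\|_{q,x}\le1/(1+c)$, and $\psi$ itself is the required test function. This proves (10). □

**LEMMA 4.3.** *If $r(p)<1$, then* (2) *holds with $\rho=\rho_F$ for some norm field $F$.*

*Proof.* Choose $\lambda\in(r(p),1)$ and $m\ge1$ with $L_m\le\lambda^m$. Define $F$ through its dual,

$$F^*=\max_{0\le i<m}\lambda^iF_i^* .$$

Then $F\le\lambda^{-i}F_i$ for $0\le i<m$. Applying $T_p$ gives $T_pF\le\lambda\cdot\lambda^{-i}F_i$ for $1\le i\le m$. This also holds for $i=0$, since $\lambda^{-m}F_m\le F_0$. Taking duals gives $(T_pF)^*\ge\lambda^{-1}F^*$, that is, $T_pF\le\lambda F$.

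Let $x,x+v\in S$, and put $k_0=k(x,\cdot,\theta)$ and $k_1=k(x+v,\cdot,\theta)$. If $w$ attains the minimum in (8), then $k_0w$ is a flux for $v\cdot\nabla_xk(x,\cdot,\theta)$. By (6), the remainder $k_1-k_0-v\cdot\nabla_xk$ has a flux of $L^2$ norm $O(|v|^2)$. Lemma 2.2, applied to the sum of these fluxes, yields

$$W_{p,\rho_F}(k_0,k_1)\le(1+C|v|)\,T_pF(x,v)+C|v|^2\le\lambda F(x,v)+C|v|^2 .$$

Sum this bound over a partition of any absolutely continuous path from $x$ to $y$, and let the mesh tend to zero. The quadratic terms vanish. The upper limit of the remaining sum is at most $\lambda$ times the length of the path. This gives (2). □

## 5. The best rate of convergence.

In this section the model is nondegenerate. An arbitrary scheme need not be differentiable, and it may separate the paths by large jumps. We therefore linearize it only against test functions. For smooth $\psi$,

$$E[\psi(Y_{n+1})-\psi(X_{n+1})\mid\mathcal G_n]=P_{\theta+\delta}\psi(Y_n)-P\psi(X_n).$$

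Taylor's formula on both sides gives

$$E[\nabla\psi(X_{n+1})\cdot v_{n+1}\mid\mathcal G_n]=v_n\cdot\nabla P\psi(X_n)+\delta\dot P\psi(X_n)+O\big(\delta^2+|v_n|^2+E[|v_{n+1}|^2\mid\mathcal G_n]\big). \tag{12}$$

The constant depends only on $\psi$ and the model.

**LEMMA 5.1.** *Let $1<p\le2$ and $r(p)>1$. There are $m$ and $C$ such that, for every scheme and every $n$,*

$$E|v_n|^p\le\frac12E|v_{n+m}|^p+C\Big(\delta^p+\sum_{i=n}^{n+m}e_i\Big). \tag{13}$$

*Proof.* By (9) and Lemma 4.1 there is an $m$ with $l_m\ge4$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^m\ge1/2$.

Fix $j<m$. Both $F_{j+1}$ and the ratios in (8) are continuous in $(x,v)$. By compactness, one finite set of test functions attains $(1-\varepsilon)F_{j+1}(x,v)$ or more in (8), with $F=F_j$, at every $(x,v)$. Apply (12) and the conditional Hölder inequality to these functions. We obtain

$$(1-\varepsilon)F_{j+1}(X_n,v_n)\le E[F_j(X_{n+1},v_{n+1})^p\mid\mathcal G_n]^{1/p}+C\big(\delta+|v_n|^2+E[|v_{n+1}|^2\mid\mathcal G_n]\big).$$

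Since $S$ is bounded, $\||v_i|^2\|_p\le Ce_i^{1/p}$. Taking $L^p$ norms gives

$$(1-\varepsilon)\|F_{j+1}(X_n,v_n)\|_p\le\|F_j(X_{n+1},v_{n+1})\|_p+C(\delta+e_n^{1/p}+e_{n+1}^{1/p}).$$

Combining these inequalities over $m$ consecutive transitions yields

$$2\|v_n\|_p\le(1-\varepsilon)^m\|F_m(X_n,v_n)\|_p\le\|v_{n+m}\|_p+C\Big(\delta+\sum_{i=n}^{n+m}e_i^{1/p}\Big).$$

Divide by 2 and use the convexity of $z\mapsto z^p$. □

**LEMMA 5.2.** *Let $1<p\le2$ and $r(p)\ge1$. There is no sequence of schemes and integers $M$, with $\delta\to0$ and $M\to\infty$, along which*

$$\frac1M\sum_{n<M}E|v_n|^p=O(\delta^p). \tag{14}$$

*Proof.* Suppose there is one, and put $V_n=v_n/\delta$. We show that in the limit the mean of $V_n$ given the last two states depends only on the current state, and that this contradicts (A3). Let $(Z_n)$, $-\infty<n<\infty$, be a stationary chain with kernel $P$.

*Step 1. Passage to the limit.*

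For continuous $H:S^{j+1}\to R^d$, define

$$\Lambda_j(H)=\frac1M\sum_{n=j}^{M-1}E[H(X_{n-j},\dots,X_n)\cdot V_n].$$

By (14), any single term contributes $O(M^{1/p-1})=o(1)$. The functionals $\Lambda_j$ are uniformly bounded for the supremum norm. Hölder's inequality and ergodicity give

$$\limsup|\Lambda_j(H)|\le C\|H(Z_0,\dots,Z_j)\|_q ,$$

with $C$ independent of $j$. Along a diagonal subsequence, therefore,

$$\Lambda_j(H)\to E[(H\cdot u_j)(Z_0,\dots,Z_j)]\quad\text{for all }j\text{ and }H,$$

where the functions $u_j$ satisfy $\|u_j(Z_0,\dots,Z_j)\|_p\le C$.

Taking $H$ independent of its first argument shows that $u_j(Z_{-j},\dots,Z_0)$ is a martingale in $j$. It is bounded in $L^p$ with $p>1$, so it converges in $L^p$. By stationarity,

$$D_j:=u_{j+1}(Z_{-1},Z_0,\dots,Z_j)-u_j(Z_0,\dots,Z_j)\to0\quad\text{in }L^p. \tag{15}$$

*Step 2. The limiting equation.*

Divide (12) by $\delta$ and multiply it by a continuous function of $(X_{n-j},\dots,X_n)$. Take expectations, sum over $j\le n\le M-2$, and divide by $M$. Since $e_n\le CE|v_n|^p$, the error is $O(\delta+\delta^{p-1})=o(1)$. In the limit, for almost all $(z_0,\dots,z_j)$,

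$$\int\nabla\psi(y)\cdot u_{j+1}(z_0,\dots,z_j,y)\,P(z_j,dy)=u_j(z_0,\dots,z_j)\cdot\nabla P\psi(z_j)+\dot P\psi(z_j). \tag{16}$$

By separability, the exceptional set can be chosen independent of $\psi$.

*Step 3. Loss of memory.*

Subtract (16) for $j$, evaluated at $(Z_0,\dots,Z_j)$, from (16) for $j+1$, evaluated at $(Z_{-1},\dots,Z_j)$. The terms $\dot P\psi$ cancel. Thus, given $Z_{-1},\dots,Z_j$, the vector $D_{j+1}$ regarded as a function of $Z_{j+1}$ satisfies (7) with $(x,v)=(Z_j,D_j)$. By (8),

$$\|F_i(Z_{j+1},D_{j+1})\|_p\ge\|F_{i+1}(Z_j,D_j)\|_p\qquad\forall\,i,j\ge0 .$$

It follows that $\|D_j\|_p\ge\|F_j(Z_0,D_0)\|_p\ge l_j\|D_0\|_p$. Since $r(p)\ge1$, (9) and Lemma 4.1 give $l_j\ge c_0$ for infinitely many $j$. So (15) forces $D_0=0$, that is, $u_1(x,y)=u_0(y)$ a.e. Then (16) with $j=0$ is (3) with $u=u_0$, contrary to (A3). □

**LEMMA 5.3.** *Suppose that $1<p\le2$ and $r(p)>1$, or that $p=2$ and $r(2)\ge1$. Then $N^{1/(4-p)}R(N)\to\infty$.*

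*Proof.* Put $a=1/(4-p)$. Suppose that, along a sequence $N\to\infty$, some increments and schemes have root mean square error $O(N^{-a})$. The bias bound in (5) gives $\delta=O(N^{-a})$.

Let $M=\lfloor N/4\rfloor$ and $\bar e=M^{-1}\sum_{n<2M}e_n$. The variance bound in (5) gives $\bar e=O(\delta^2N^{1-2a})$. Since $1-2a=(2-p)a$ and $N^a=O(1/\delta)$, we have both

$$\bar e=O(\delta^p)\qquad\text{and}\qquad\bar e=O(M\delta^2). \tag{17}$$

If $p=2$, this already contradicts Lemma 5.2.

Otherwise $r(p)>1$. Iterate (13) $j=\lfloor M/m\rfloor$ times and average over $n<M$. All indices that occur are below $2M$. Jensen's inequality and summation of the geometric series give

$$\frac1M\sum_{n<M}E|v_n|^p\le2^{-j}\,\bar e^{\,p/2}+C(\delta^p+\bar e).$$

By (17) the right side is $O(\delta^p)$, since $2^{-j}M^{p/2}\to0$. This again contradicts Lemma 5.2. □

**THEOREM 5.1.** *Consider a model as in section 2 that satisfies* (A1)–(A4).

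(i) *The best root mean square error over all increments in $(0,\delta_0]$ and all nonanticipative schemes is*

$$R(N)=N^{-1/(4-\kappa)+o(1)} .$$

(ii) *We have $R(N)\ge cN^{-1/2}$ for large $N$. The following are equivalent: $R(N)=O(N^{-1/2})$; $P$ is $2$-contractive; $r(2)<1$.*

(iii) *We have $r(p)<1$ for $1<p<\kappa$, and $r(p)>1$ for $\kappa<p\le2$.*

*Proof.* We begin with (iii). Let $\kappa<p\le2$ and choose $p'\in(\kappa,p)$. Since $P$ is not $p'$-contractive, Lemma 4.3 gives $r(p')\ge1$. By Lemma 4.2, $r(p)>1$.

Next let $1<p<\kappa$, and choose $p'\in(p,2]$ for which $P$ is $p'$-contractive. Theorem 3.1 and Lemma 5.3 together force $r(p')\le1$. By Lemma 4.2, $r(p)<1$.

The lower bound in (ii) follows from (5). If $R(N)=O(N^{-1/2})$, then $r(2)<1$ by Lemma 5.3. This implies $2$-contractivity by Lemma 4.3, which in turn implies $R(N)=O(N^{-1/2})$ by Theorem 3.1.

The upper bound in (i) is Theorem 3.1. If $\kappa=2$, the lower bound is in (ii). If $\kappa<2$, it follows from (iii) and Lemma 5.3 on letting $p$ decrease to $\kappa$. □

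*Remark 5.1. Determining $\kappa$.*

No search over metrics is needed. By (9) and part (iii), $L_n<1$ implies $\kappa\ge p$, and $l_n>1$ implies $\kappa\le p$. By Lemma 4.1, for each $p\in(1,2]$ other than $\kappa$, one of these two tests succeeds at a finite $n$.

*Remark 5.2. Scope.*

The theorem does not identify the factor $N^{o(1)}$ when $P$ fails to be $2$-contractive. It does not cover unbounded state spaces, or couplings that look ahead in time. It also places no restriction on estimators of another form, such as likelihood ratio estimators (Glynn and L'Ecuyer (1995)).

## 6. Particular simulation schemes.

(1) *Inversion and maximal coupling.* When $d=1$, *inversion* generates $X_{n+1}$ and $Y_{n+1}$ by applying their conditional quantile functions to one uniform random number. It needs only two separate runs with the same seed. *Maximal coupling* maximizes the conditional probability that $X_{n+1}=Y_{n+1}$. These are the continuous analogues of Schemes I and II of Dai (1997).

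**COROLLARY 6.1.** *Let $d=1$ and assume* (A2)–(A4). *If $\kappa=1$, maximal coupling attains the best exponent. If $\kappa>1$, inversion attains the best exponent, and it attains the rate $N^{-1/2}$ whenever any scheme does.*

*Proof.* Under maximal coupling, Doeblin's condition gives a $\lambda<1$ with

$$\mathrm{Prob}\{v_{n+1}\ne0\}\le\lambda\,\mathrm{Prob}\{v_n\ne0\}+C\delta .$$

So $e_n\le C\delta$, and (4) gives the rate $N^{-1/3}$.

If $r(p)<1$, the metric of Lemma 4.3 has the form $|H(x)-H(y)|$ with $H$ increasing. For such a metric the quantile coupling is optimal for $W_{p,\rho}$. Inversion is then the scheme of Theorem 3.1. Now apply Theorem 5.1. □

(2) *Pathwise derivatives.* Suppose the chain with parameter $t$ is generated by $X_{n+1}=\Phi(X_n,t,\xi_{n+1})$. Here the $\xi_n$ are i.i.d., and $\Phi$ is continuously differentiable in $(x,t)$ with bounded derivatives. Let $V_n=\partial X_n/\partial t$ at $t=\theta$. Without contraction, no choice of $\Phi$ keeps $V_n$ bounded in mean square.

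**COROLLARY 6.2.** *Assume* (A1)–(A3), *and let $1<p\le2$. If $P$ is not $p$-contractive, then $M^{-1}\sum_{n<M}E|V_n|^p\to\infty$ for every such $\Phi$.*

*Proof.* By Lemma 4.3, $r(p)\ge1$. Differentiating $E\psi(\Phi(x,t,\xi))=P_t\psi(x)$ gives

$$E[\nabla\psi(X_{n+1})\cdot V_{n+1}\mid\xi_1,\dots,\xi_n]=V_n\cdot\nabla P\psi(X_n)+\dot P\psi(X_n).$$

This is (12) divided by $\delta$, with no error term. If the averages were bounded along a subsequence, the proof of Lemma 5.2 would apply to these $V_n$ and contradict (A3). □

(3) *The exponents that occur.* The following two examples cover the whole interval $[1/3,1/2]$.

*Example 6.1. Every exponent in $(1/3,1/2]$.* Let $S=[-1,1]$, $\Theta=[-0.1,0.1]$, $\theta=0$, and $f(x,t)=x$. For $\omega>0$, put

$$k(x,y,t)=\frac12\Big(1+a(x)\frac{3y^2-1}2+zy\Big),\qquad a(x)=\frac12\tanh\big(\omega(x-\tfrac12)\big),\qquad z=t+t^2 .$$

The conditional variance of this chain changes near $x=1/2$, and $\omega$ controls how sharply.

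Conditions (A1) and (A2) are clear. Integration gives $J=z/3$, $g_t(x)=x-z/3$, and

$$\nu_2=\frac13+\frac{2a}{15}-\frac{z^2}9,\qquad\nu_3=-\frac2{15}z(1+a)+\frac{2z^3}{27}.$$

Since $|a|\le1/2$, this map is bi-Lipschitz in $(a,z)$ for small $|z|$. As $a'>0$ and $J''=2/3$, (A4) holds.

After integration by parts, (3) reads

$$\big(2+a(x)(3y^2-1)\big)u(y)=u(x)a'(x)(y-y^3)+1-y^2\quad\text{a.e.}$$

Subtracting this identity at two values of $x$ shows that $(3y^2-1)u(y)$ is a constant multiple of $y-y^3$. Integrability near $y=1/\sqrt3$ forces $u=0$, which is not a solution. So (A3) holds.

Equation (7) has the unique solution $w(y)=va'(x)(y-y^3)/(4k(x,y,0))$. Writing $F(x,v)^p=\varphi(x)|v|^p$, we see that $T_p$ acts on $\varphi$ as the linear operator

$$\varphi\mapsto4^{-p}a'(x)^p\int_{-1}^1|y-y^3|^p\,k(x,y,0)^{1-p}\varphi(y)\,dy .$$

Since $1/4\le k(x,y,0)\le3/4$, iteration shows that $r(p)^p$ lies between two constant multiples of

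$$\int_{-1}^1\big(a'(y)\,|y-y^3|\big)^p\,dy ,$$

with constants independent of $\omega$. This integral tends to zero as $\omega\to0$, and it is at least $c\,\omega^{p-1}$ for large $\omega$. Moreover, $r(p)$ is continuous in $\omega$, because the integral kernels for nearby values of $\omega$ have ratio uniformly close to one.

For small $\omega$, therefore, the best rate is $N^{-1/2}$. For each $p\in(1,2)$ there is an $\omega$ with $r(p)=1$. For that $\omega$, Theorem 5.1 gives $\kappa=p$ and $R(N)=N^{-1/(4-p)+o(1)}$.

*Example 6.2. The exponent $1/3$ in every dimension.* Let $b_1,\dots,b_{2d}$ be orthonormal polynomials on $S$ with integral zero. For a small fixed $\varepsilon>0$, let

$$k(x,y,\theta)=|S|^{-1}+\varepsilon\sum_{i=1}^d\big(\cos(\omega x_i)\,b_i(y)+\sin(\omega x_i)\,b_{d+i}(y)\big).$$

Then $\sum_{i\le2d}(v\cdot\nabla Pb_i)^2=\varepsilon^2\omega^2|v|^2$. By (8), for every $p\in(1,2]$,

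$$l_1\ge\min_{x,\,|v|=1}\ \max_i\frac{|v\cdot\nabla Pb_i(x)|}{\|\nabla b_i\|_\infty}.$$

For large $\omega$ the right side exceeds one, and it still does so for all nearby models. By Proposition 2.1, a residual subset of these models is nondegenerate. For each of them $r(p)>1$ for all $p\in(1,2]$, so $\kappa=1$ and $R(N)=N^{-1/3+o(1)}$.

## Appendix.

We prove Proposition 2.1. The models form an open subset of a closed affine subspace of a Fréchet space, hence a Baire space. It suffices to show that each of the four conditions holds on a residual set.

Polynomial kernels are dense: approximate $k$ by a polynomial, and restore the normalization by adding a polynomial in $(x,t)$. We also use Whitney's theorem that smooth embeddings of a closed $n$-ball in $R^{2n+1}$ are dense among smooth maps (Hirsch (1976)). By restriction, the same holds for compact convex subsets of $R^n$.

*Condition* (A1). Let $b_1,b_2,\dots$ be an orthonormal sequence in $L^2(S)$ that spans the polynomials with integral zero. Let $K_n$ be the set of tuples $\Psi=(\psi_1,\dots,\psi_d)$ in the unit ball of $L^2$ for which the $d$ vectors $(\langle b_i,\psi_j\rangle)_{i\le n}$ have Gram determinant at least $1/n$. This set is weakly compact. Hence

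$$U_n=\{\text{models}:\ \det\nabla P\Psi\not\equiv0\text{ for all }\Psi\in K_n\}$$

is open.

To see that $U_n$ is dense, take a polynomial kernel and write $k(x,y,\theta)=|S|^{-1}+\sum_{i\le m}a_i(x)b_i(y)$ with $m\ge\max\{n,d\}$. For $\Psi\in K_n$, the Cauchy–Binet formula expresses $\det\nabla P\Psi$ as a nontrivial linear combination of the Jacobians $\det\nabla(a_i)_{i\in A}$, $|A|=d$. So it suffices to make these Jacobians linearly independent.

They are independent for some smooth $a^*$. Indeed, choose disjoint balls, one for each $A$. On the ball for $A$, let $(a_i^*)_{i\in A}$ be the coordinate functions and let the other components vanish. The Gram determinant of the Jacobians of $a+\varepsilon a^*$ is then a polynomial in $\varepsilon$ with nonzero leading coefficient. Thus $k+\varepsilon\sum_i a_i^*(x)b_i(y)$ gives a model in $U_n$ for all small $\varepsilon\neq0$.

Now take a model in $\bigcap_nU_n$ and a nonconstant $\psi\in H^1$. The essential range of $\psi$ is infinite, since the interior of $S$ is connected. So there are bump functions $\chi_i$ for which $1,\chi_1\circ\psi,\dots,\chi_d\circ\psi$ are linearly independent. A multiple of $(\chi_i\circ\psi)_i$ belongs to some $K_n$, and (A1) follows.

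*Condition* (A2). It suffices to consider countably many balls $O$. For each of them the condition is open, by compactness. Choose linearly independent $\varphi_1,\dots,\varphi_{2d+1}\in C_c^\infty(O)$, and smooth $\zeta_i$ with $\int\zeta_i=0$ and $\int\zeta_i\varphi_j=\delta_{ij}$. Adding $\sum_ia_i(x)\zeta_i(y)$ to $k$ adds $a$ to the map $x\mapsto(P\varphi_j(x))_j$. By Whitney's theorem, an arbitrarily small $a$ makes this map an embedding. The condition then holds for $O$.

*Condition* (A3). The set of models for which (3) has a solution with $\|u\|_{L^{1+1/n}}\le n$ is closed, by weak compactness. These sets cover all models that violate (A3). It therefore suffices to show that (A3) holds on a dense set.

Start from a polynomial kernel for which $\det\nabla P(\psi_1,\dots,\psi_d)\not\equiv0$ for some smooth $\psi_1,\dots,\psi_d$. Such kernels are dense, because this property is open and follows from (A2). Choose a smooth $\psi_0$ of $L^2$ norm one that is orthogonal to $1,\psi_1,\dots,\psi_d$, and a nonzero bump function $\zeta$ supported in a small ball inside $S$. Add $\varepsilon(t-\theta)\zeta(x)\psi_0(y)$ to $k$, with $\varepsilon\ne0$ small. This leaves $P$ unchanged.

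If (3) had a solution for the new model, the square matrix with rows

$$\big(\nabla P\psi_i(x),\ \dot P\psi_i(x)-P(u\cdot\nabla\psi_i)(x)\big),\qquad0\le i\le d,$$

would be singular for almost every $x$. Its determinant is a polynomial in $x$ plus $\pm\varepsilon\zeta\det\nabla P(\psi_1,\dots,\psi_d)$. The last function is not identically zero but vanishes on an open set, so it is not a polynomial. The determinant therefore cannot vanish almost everywhere, and (A3) holds.

*Condition* (A4). This condition is open, because $J$ depends continuously on the model in $C^2$, and the $\nu_i$ do so in $C^1$.

For density, observe that for any kernel and any smooth $g$ and $J$, the cost $f_t=g_t-P_tg_t+J(t)$ has stationary mean $J(t)$. Its Poisson solution is $g_t$ up to an additive function of $t$. We may therefore perturb $k$, $g$, and $J$ independently.

First arrange that $J''(\theta)\ne0$ and that $g_\theta$ is not constant. Let $s=2d+4$. For $t$ near $\theta$, the functions $1,g_t,\dots,g_t^s$ are linearly independent. Hence there are smooth $\zeta_i(y,t)$ with $\int\zeta_ig_t^j\,dy=\delta_{ij}$ for $0\le i,j\le s$. Add to $k$ the function

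$$\sum_{i=2}^sa_i(x,t)\zeta_i(y,t),$$

multiplied by a cutoff in $t$ that equals one on a small interval $I$ around $\theta$. The total mass and the conditional mean of $g_t$ do not change. On $S\times I$, the vector $(\nu_2,\dots,\nu_s)$ changes by a smooth triangular matrix with unit diagonal applied to $(a_2,\dots,a_s)$.

Every small smooth perturbation of this map into $R^{2(d+1)+1}$ can thus be realized. By Whitney's theorem we can make it an embedding. A smooth embedding of a compact convex set is bi-Lipschitz, so (A4) holds. □

## REFERENCES

L. Ambrosio, N. Gigli, and G. Savaré (2008), *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, Basel.

R. Assaraf, B. Jourdain, T. Lelièvre, and R. Roux (2018), *Computation of sensitivities for the invariant measure of a parameter dependent diffusion*, Stoch. Partial Differ. Equ. Anal. Comput., 6, pp. 125–183.

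J.-D. Benamou and Y. Brenier (2000), *A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem*, Numer. Math., 84, pp. 375–393.

L. Dai (1997), *Rate of convergence for derivative estimation of discrete-time Markov chains via finite-difference approximation with common random numbers*, SIAM J. Appl. Math., 57, pp. 731–751.

S. Darshan, A. Eberle, and G. Stoltz (2024), *Sticky coupling as a control variate for sensitivity analysis*, arXiv:2409.15500.

T. Flynn (2016), *Forward sensitivity analysis for contracting stochastic systems*, arXiv:1610.09456.

P. Glasserman and D. Yao (1992), *Some guidelines and guarantees for common random numbers*, Management Sci., 38, pp. 884–908.

P.W. Glynn and P. L'Ecuyer (1995), *Likelihood ratio gradient estimation for stochastic recursions*, Adv. Appl. Probab., 27, pp. 1019–1053.

M.W. Hirsch (1976), *Differential Topology*, Springer-Verlag, New York.

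M. Jankowiak and F. Obermeyer (2018), *Pathwise derivatives beyond the reparameterization trick*, in Proceedings of the 35th International Conference on Machine Learning.

H. Kesten (1973), *Random difference equations and renewal theory for products of random matrices*, Acta Math., 131, pp. 207–248.

P. L'Ecuyer and G. Perron (1994), *On the convergence rates of IPA and FDC derivative estimators*, Oper. Res., 42, pp. 643–656.

P. Monmarché (2026), *Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity*, arXiv:2603.00773.

Y. Ollivier (2009), *Ricci curvature of Markov chains on metric spaces*, J. Funct. Anal., 256, pp. 810–864.

A.S. Pikovsky and P. Grassberger (1991), *Symmetry breaking bifurcation for coupled chaotic attractors*, J. Phys. A, 24, pp. 4587–4597.

D. Rudolf and N. Schweizer (2018), *Perturbation theory for Markov chains via Wasserstein distance*, Bernoulli, 24, pp. 2610–2639.

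S. Sixta and J.S. Rosenthal (2026), *Common random number simulation as the optimal coordinatewise coupling for iterated random functions*, arXiv:2611.01787.

C. Villani (2009), *Optimal Transport: Old and New*, Springer-Verlag, Berlin.

D. Wu (2026), *Wasserstein contraction of stochastic systems on manifolds: A differential approach*, arXiv:2610.03264.

M. Zazanis and R. Suri (1993), *Convergence rates of finite-difference sensitivity estimates for stochastic systems*, Oper. Res., 41, pp. 694–703.
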